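\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem*{theoremA}{Theorem~\ref{t:main}}
\newtheorem*{theoremB}{Theorem~\ref{t:shallow}}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{question}[definition]{Question}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\FD}{\dim_{\mathrm{fun}}}
\newcommand{\bFD}{\dim_{\mathrm{ba.fun}}}
\newcommand{\PPD}{\dim_{\mathrm{p.VC}\Delta}}
\newcommand{\Aff}{\mathrm{Aff}}
\DeclareMathOperator{\Pdim}{Pdim}
\DeclareMathOperator{\sgn}{sgn}

\title{On the Gap Between Functional Dimension\\ and Persistent Pseudodimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

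\begin{document}
\maketitle

\begin{abstract}
The functional dimension and the persistent pseudodimension both measure the complexity of a ReLU network class near one parameter. Grigsby and Lindsey conjectured that they agree almost everywhere. We show that they do not, and we determine how far apart they can be. For every architecture and almost every parameter, if the functional dimension is $r$, then the persistent pseudodimension lies between $r$ and $11r^{3/2}$. The upper bound is attained, up to an absolute constant, on open sets of parameters. We also find the order of the persistent pseudodimension at almost every parameter of every shallow architecture, and we show that the conjectured equality becomes true when a null set of batches is discarded.
\end{abstract}

\section{Introduction}

A supervised learning algorithm selects a function $F_\theta$ from a parameterized family $\mathcal F:\Omega\times\R^{n_0}\to\R$, $\Omega=\R^D$, after seeing finitely many labeled points. Classically, the number of points needed for training error to predict test error is controlled by the pseudodimension of the family. For ReLU networks of depth $d$ the pseudodimension is $O(Dd\log D)$, and this is nearly tight \cite{BHLM}. However, many of the $D$ parameters may be redundant near a given $\theta$. Can $D$ be replaced there by the number of parameters that matter?

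That number is the \emph{functional dimension} $\FD(\theta)$ of \cite{GLMW,BP1}. Bona-Pellissier, Malgouyres and Bachoc \cite{BP2} studied it as a source of implicit regularization. Its maximum over $\Omega$ has recently been found for nearly all architectures by Grillo and Mont\'ufar \cite{GM}, and Finkel, Fu and Wu \cite{FFW} have related it to the pattern varieties of \cite{AM}. A different approach to local complexity, through covering numbers at minimizers, is taken in \cite{MI}.

To connect functional dimension with learning theory, Grigsby and Lindsey \cite{GL} introduced the \emph{persistent pseudodimension} $\PPD(\theta)$. It is the largest size of a batch of inputs on which arbitrarily small perturbations of $\theta$ move the outputs up and down in every possible pattern. Their main theorem \cite[Thm.~4]{GL} asserts that for almost all $\theta$,
\begin{equation}\label{e:GL}
\FD(\theta)\le\PPD(\theta)\le\sup_Z r_\R(\mathbf JE^R_Z(\theta)).
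\end{equation}
Here $Z$ ranges over the parametrically smooth batches, and $r_\R(\mathbf JE_Z^R(\theta))$ is the dimension of the real span of the gradients of the polynomials that represent $\mathcal F(\cdot,z)$, $z\in Z$, near $\theta$. They conjectured that the first inequality is an equality \cite[Conj.~1]{GL}.

We will see that the conjecture and the second inequality in \eqref{e:GL} both fail on an open set of parameters, already for the architecture $(2,2\,|\,1)$ (Proposition~\ref{p:small}). That inequality remains correct if only smooth batches are shattered. Our main result replaces it with a bound that holds for all batches, involves only the functional dimension, and is optimal up to a constant.

\begin{theoremA}
For every ReLU architecture with output dimension $1$, and every $\theta$ outside a proper algebraic subset of $\Omega$,
\[\FD(\theta)\le\PPD(\theta)\le 11\,\FD(\theta)^{3/2}.\]
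Conversely, there are architectures and nonempty open sets of parameters on which $\FD(\theta)$ is arbitrarily large and $\PPD(\theta)\ge10^{-5}\,\FD(\theta)^{3/2}$.
\end{theoremA}

\noindent The upper bound also holds for the ordinary pseudodimension of the functions realized near $\theta$, on any compact set of inputs (Theorem~\ref{t:upper}). This is the quantity that enters uniform convergence theorems. We know of no earlier upper bound on either quantity in terms of $\FD$ alone.

For given input dimension $n_0$ and depth $d$, Theorem~\ref{t:ratio} shows that the largest ratio $\PPD/\FD$ has order $d\log n_0$ when $d\le n_0^{0.99}$, and order $n_0$ when $n_0\le d\le2^{n_0}$. With one hidden layer, the worst case is also the typical case.

\begin{theoremB}
For almost every parameter $\theta$ of the architecture $(n_0,n_1\,|\,1)$,
\[\PPD(\theta)\asymp\FD(\theta)\,\log\bigl(1+\min\{n_0,n_1\}\bigr),\]
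with absolute implied constants.
\end{theoremB}

The batches responsible for these gaps are chosen in terms of $\theta$. This is unavoidable, and the conjecture survives in the following form.

\begin{theorem*}[Informal version of Theorem~\ref{t:typical}]
For almost every $\theta$, the persistently pseudoshattered batches of size $m$ have positive measure if and only if $m\le\FD(\theta)$.
\end{theorem*}

Our upper bounds count sign patterns of polynomials, following \cite{GJ,BMM,BHLM}; see \cite{Zhang} for such a count on an affine subspace of parameters. Two geometric facts make the count depend only on $r=\FD(\theta)$. First, every function realized near $\theta$ is realized by moving only $r$ of the coordinates of $\theta$. Second, at any one input, at most $\sqrt r$ neurons can switch in a way that affects the output. Our lower bounds use the opposite observation. Where many neurons vanish together, the homogeneity of ReLU lets arbitrarily small perturbations simulate a whole network. We use this to localize the bit extraction method of \cite{BMM,BHLM}.

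The sections are arranged as follows.
\begin{itemize}
\item Section~\ref{s:prelim} fixes notation and defines the full measure set of \emph{regular} parameters.
\item Section~\ref{s:batches} proves the equality for typical batches and gives two small counterexamples, one of which uses only smooth points.
\item Section~\ref{s:local} proves the two geometric facts, and Section~\ref{s:upper} deduces the upper bounds.
\item Section~\ref{s:lower} constructs large persistently pseudoshattered batches.
\item Section~\ref{s:main} assembles the main theorem and records what remains open.
\end{itemize}

\section{ReLU network families and associated maps}\label{s:prelim}

\subsection{Preliminary definitions}

Logarithms are to base $2$, $[m]=\{1,\dots,m\}$, $\sigma(t)=\max\{0,t\}$, and $\Aff$ is the vector space of affine functions $\R^{n_0}\to\R$.

Fix an architecture $(n_0,\dots,n_{d-1}\,|\,1)$ with $d\ge2$. A parameter $\theta=(W^1,b^1,\dots,W^d,b^d)\in\Omega$ determines the function $F_\theta=\mathcal F(\theta,\cdot)$ obtained by composing the maps $x\mapsto W^\ell x+b^\ell$, with $\sigma$ applied coordinatewise after each but the last. Let $\N$ be the set of hidden neurons. For $v\in\N$, let $b_v$ be its bias and $y_v(\theta,x)$ its pre-activation. The \emph{evaluation maps} are $E_z(\theta)=F_\theta(z)$ and, for a finite batch $Z\subset\R^{n_0}$, $E_Z=(E_z)_{z\in Z}$.

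\begin{definition}[\cite{GLMW}]
A point $z$ is \emph{parametrically smooth} for $\theta$ if $\mathcal F$ is smooth near $(\theta,z)$. For a batch $Z$ of such points, $\bFD(\theta,Z)$ is the rank of the Jacobian of $E_Z$ at $\theta$. The \emph{functional dimension} $\FD(\theta)$ is the maximum of $\bFD(\theta,Z)$ over these batches.
\end{definition}

\subsection{Formal polynomials and the pattern map}

A \emph{pattern} is an element $s\in\{\pm1\}^{\N}$. To \emph{freeze} a neuron $v$ according to $s$ is to replace its activation function by the identity if $s_v=1$, and by zero if $s_v=-1$. Let $y_v^s(\theta,x)$ and $P^s(\theta,x)$ be the pre-activations and the output when all hidden neurons are frozen.

These are polynomials, affine in $x$. Their monomials correspond to paths in the computational graph, so they have total degree at most $d$ in $\theta$ and degree at most $1$ in each coordinate of $\theta$. The polynomial $y_v^s$ depends only on the entries of $s$ in layers before that of $v$, and $y_v^s-b_v$ involves no biases other than those of these earlier layers. Induction on layers gives
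\begin{equation}\label{e:compatible}
s_v\,y_v(\theta,x)\ge0\ \text{ for all }v\quad\Longleftrightarrow\quad s_v\,y^s_v(\theta,x)\ge0\ \text{ for all }v.
\end{equation}
When these conditions hold we call $s$ \emph{compatible} with $(\theta,x)$. In that case $y_v=y_v^s$ and $\mathcal F=P^s$ at $(\theta,x)$. The \emph{region} of $s$ is the open set of $x$ at which all the inequalities are strict. Let $S(\theta)$ be the set of patterns whose region is nonempty.

Let $\Gamma_v^s(\theta)$ be the sum, over all paths from $v$ to the output whose intermediate neurons $u$ have $s_u=1$, of the product of the weights along the path. If $s_v=1$ and $s^v$ is obtained from $s$ by reversing that entry, then
\begin{equation}\label{e:flip}
P^s-P^{s^v}=\Gamma_v^s\,y_v^s.
\end{equation}
For a set $S$ of patterns, the \emph{pattern map} (cf.\ \cite{AM}) is the polynomial map
\[\Phi_S:\Omega\to\Aff^S,\qquad\Phi_S(\theta)=\bigl(P^s(\theta,\cdot)\bigr)_{s\in S}.\]

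\subsection{Regular parameters}

\begin{definition}\label{d:regular}
A parameter $\theta_0$ is \emph{regular} if the following hold for all $\theta$ in a neighborhood of $\theta_0$, where $S=S(\theta_0)$.
\begin{enumerate}
\item[\rm(R1)] For every pattern $s$ and every $I\subseteq\N$, if the affine functions $y_v^s(\theta,\cdot)$, $v\in I$, have a common zero, then their gradients are linearly independent.
\item[\rm(R2)] $\Gamma_v^s(\theta)\ne0$ whenever $\Gamma_v^s$ is not the zero polynomial.
\item[\rm(R3)] $S(\theta)=S$.
\item[\rm(R4)] $\Phi_S$ has the same rank at $\theta$ as at $\theta_0$.
\end{enumerate}
\end{definition}

\begin{remark}
Condition (R1) is a variant of the transversality conditions of \cite{GL22,Masden}. For networks without biases, the genericity of (R3) and the analogue of Lemma~\ref{l:rank} are proved in \cite{FFW}; see also \cite[Sec.~5]{GLMW}. We include the short proofs in our setting.
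\end{remark}

\begin{lemma}\label{l:regular}
The regular parameters form an open set whose complement lies in a proper algebraic subset of $\Omega$.
\end{lemma}

\begin{proof}
Openness is immediate. The map $(\theta,x)\mapsto(y_v^s(\theta,x))_{v\in I}$ is a submersion, since its Jacobian with respect to $(b_v)_{v\in I}$ is unitriangular. By the parametric transversality theorem \cite[Ch.~2]{GP}, for almost every $\theta$ the origin is a regular value of its restriction to $\{\theta\}\times\R^{n_0}$. Hence (R1) fails only on a null set, which is semialgebraic by the Tarski--Seidenberg theorem.

Each set $\{\theta:s\in S(\theta)\}$ is also semialgebraic, and $S(\theta)$ is locally constant away from the boundaries of these sets. Finally, outside a proper algebraic set, (R2) holds and each of the finitely many pattern maps has its maximal rank. We have excluded finitely many semialgebraic sets of dimension less than $D$. The Zariski closure of their union is a proper algebraic set, and every parameter outside it is regular.
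\end{proof}

By (R1) with $|I|=1$, no function $y_v^s(\theta,\cdot)$ vanishes identically at a regular parameter. The union of the regions is therefore dense in $\R^{n_0}$.

\begin{lemma}\label{l:rank}
If $\theta_0$ is regular and $S=S(\theta_0)$, then $\FD(\theta_0)$ is the rank of $\Phi_S$ at $\theta_0$. It is at least $1$.
\end{lemma}

\begin{proof}
A tangent vector $\omega$ lies in $\ker d\Phi_S$ if and only if, for each $s\in S$, the affine function $\partial_\omega P^s(\theta_0,\cdot)$ vanishes on the region of $s$. This says that $\omega\perp\nabla E_z(\theta_0)$ for every $z$ in a region. By density and continuity, it is equivalent to ask this for every parametrically smooth $z$. The rank is positive because of the output bias.
\end{proof}

\section{Persistent pseudo-shattering on typical and exceptional batches}\label{s:batches}

\subsection{Pseudodimension and persistent pseudodimension}

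The \emph{pseudodimension} $\Pdim$ of a class of real functions is the supremum of those $m$ for which there are points $z_1,\dots,z_m$ and thresholds $t_1,\dots,t_m$ such that every subset of $[m]$ equals $\{i:f(z_i)>t_i\}$ for some $f$ in the class.

\begin{definition}[\cite{GL}]
Fix $\theta_0$. A parameter $\theta$ \emph{realizes} a labeling $\varepsilon:Z\to\{\pm1\}$ if $\varepsilon(z)\,(F_\theta(z)-F_{\theta_0}(z))>0$ for all $z\in Z$. The batch $Z$ is \emph{persistently pseudoshattered} at $\theta_0$ if every labeling is realized by parameters arbitrarily close to $\theta_0$. We write $\psi_Z(\theta_0)$ for the largest size of a persistently pseudoshattered subset of $Z$, and $\PPD(\theta_0)=\sup_Z\psi_Z(\theta_0)$, the supremum being over all finite $Z\subset\R^{n_0}$.
\end{definition}

\begin{lemma}\label{l:nudge}
Let $Z=Z_1\sqcup Z_2$, where the points of $Z_1$ are parametrically smooth for $\theta_0$ and have linearly independent gradients $\nabla E_z(\theta_0)$. Suppose that every labeling of $Z_2$ is realized by parameters $\theta$ arbitrarily close to $\theta_0$ with $E_{Z_1}(\theta)=E_{Z_1}(\theta_0)$. Then $Z$ is persistently pseudoshattered at $\theta_0$.
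\end{lemma}

\begin{proof}
Near $\theta_0$ the map $E_{Z_1}$ is a submersion, hence open. So an arbitrarily small change of such a $\theta$ realizes any labeling of $Z_1$. A small enough change preserves the strict signs on $Z_2$.
\end{proof}

With $Z_2=\emptyset$ we recover the lower bounds of \cite{GL}:
\begin{equation}\label{e:lower}
\bFD(\theta_0,Z)\le\psi_Z(\theta_0),\qquad\FD(\theta_0)\le\PPD(\theta_0).
\end{equation}

\subsection{Typical batches}

The next result closes the gap between the bounds of \cite[Cor.~5.4]{GL}.

\begin{theorem}\label{t:typical}
For each finite batch $Z$, we have $\psi_Z(\theta)=\bFD(\theta,Z)$ for almost every $\theta$. Moreover, for almost every $\theta$ and every $m\ge1$, the persistently pseudoshattered $m$-tuples have positive measure in $(\R^{n_0})^m$ if and only if $m\le\FD(\theta)$.
\end{theorem}

\begin{proof}
Choose $\theta_0$ outside the zero sets of the following finitely many nonzero polynomials: the $y_v^s(\cdot,z)$ with $z\in Z$, and those minors of the Jacobians of the maps $(P^{s(z)}(\cdot,z))_{z\in Z}$, for all choices of patterns $s(z)$, that do not vanish identically. Then $Z$ is parametrically smooth, and $E_Y$ has constant rank near $\theta_0$ for every $Y\subseteq Z$.

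By \eqref{e:lower}, it suffices to show that a minimal subset $Y=\{z_1,\dots,z_p\}$ with dependent gradients is not persistently pseudoshattered. Put $g_i=E_{z_i}-E_{z_i}(\theta_0)$. By minimality, at $\theta_0$ the gradients of $g_2,\dots,g_p$ are independent and $\nabla g_1=-\sum_{i\ge2}c_i\nabla g_i$ with all $c_i\ne0$. Since $E_Y$ has constant rank $p-1$, near $\theta_0$ we have $g_1=h(g_2,\dots,g_p)$ for a smooth function $h$ with $h(0)=0$ and $\partial h/\partial g_i(0)=-c_i$. (If $p=1$, this says $g_1=0$.) These partial derivatives keep their signs on a ball about $0$. Thus near $\theta_0$, the conditions $c_ig_i>0$ for $i\ge2$ force $g_1\le0$, and one labeling is missed.

The set of pairs $(\theta,Z)\in\Omega\times(\R^{n_0})^m$ at which the equality fails or is undefined is semialgebraic, hence measurable. By Fubini's theorem, for almost every $\theta$ the equality holds for every $m$ and almost every $m$-tuple. For such $\theta$, the persistently pseudoshattered $m$-tuples are null when $m>\FD(\theta)$. When $m\le\FD(\theta)$, they include the nonempty open set of smooth $m$-tuples with independent gradients.
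\end{proof}

\subsection{Two counterexamples}

\begin{proposition}\label{p:small}
In the architecture $(2,2\,|\,1)$, suppose that $\theta_0$ has $W^1$ invertible and output weights of opposite signs. Then $\PPD(\theta_0)\ge8$, while both outer terms of \eqref{e:GL} are at most $7$.
\end{proposition}

\begin{proof}
Every $P^s(\cdot,z)$ is a real linear combination of the seven monomials $W^2_iW^1_{ij}$, $W^2_ib^1_i$ and $b^2$. This bounds the outer terms.

Use the functions $|W_i^2|\,y_i(\theta_0,\cdot)$, suitably ordered, as affine coordinates $x_1,x_2$ on the domain. Then $F_{\theta_0}=b^2+\sigma(x_1)-\sigma(x_2)$, and small changes of the first layer and the output bias produce the functions
\[b^2+c+\sigma(x_1+A(x))-\sigma(x_2+B(x))\]
for all small $c\in\R$ and $A,B\in\Aff$. Let
\[Z_1=\{(1,-1),(2,-1),(-1,1),(-1,2),(1,1)\},\quad Z_2=\{(3,2),(2,3),(0,0)\}.\]
The output changes by $c+A$ at the first two points of $Z_1$, by $c-B$ at the next two, and by $(c+A)+(c-B)-c$ at the last. Since $c+A$, $c-B$ and $c$ can be prescribed separately, the five gradients are independent.

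For small $p,q$, take $c=2p+2q$, $A=p(1+x_2)-c$ and $B=c-q(1+x_1)$. The outputs on $Z_1$ are then unchanged. The changes on $Z_2$ are
\[\alpha=p+2q,\qquad\beta=2p+q,\qquad\tfrac23(\alpha+\beta)+\sigma(-\alpha)-\sigma(\beta)=h(-\alpha)-h(\beta),\]
where $h(t)=\sigma(t)-\frac23t$. Note that $h(t)>0$ for $t\ne0$. We may choose $\alpha$ and $\beta$ freely. Whatever their signs, the third change is positive when $|\beta|\ll|\alpha|$ and negative when $|\alpha|\ll|\beta|$. Now apply Lemma~\ref{l:nudge}.
\end{proof}

\begin{remark}
The second inequality in \eqref{e:GL} is derived from \cite[Prop.~3.15]{GL}, whose proof moves a non-smooth point of a batch to a nearby smooth point. Such a move preserves the signs realized by finitely many given parameters. It need not preserve the existence of such parameters arbitrarily close to $\theta_0$. The point $(0,0)$ above cannot be moved in this way.
\end{remark}

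Restricting to smooth batches repairs \eqref{e:GL}, but it does not repair the conjecture. The second-order effect exhibited for an abstract polynomial family in \cite[Ex.~5.5]{GL} also occurs in ReLU networks.

\begin{proposition}\label{p:smooth}
In the architecture $(4,2,4\,|\,1)$ there is a nonempty open set of parameters $\theta_0$ at which some parametrically smooth batch of more than $\FD(\theta_0)$ points is persistently pseudoshattered.
\end{proposition}

\begin{proof}
Require that $W^1$ have rank $2$, that the rows of $W^2$ be pairwise independent, and that the output weights be nonzero. Require also that for each $j\in[4]$ there be $p_j\in\R^2_{>0}$ such that the $j$th coordinate of $W^2p_j+b^2$ is positive and the others are negative. These conditions are open. They are met by four pairwise nonparallel lines that cut disjoint caps from a disk in $\R^2_{>0}$.

Choose affine coordinates $(u,w)\in\R^2\times\R^2$ on the domain, where $u$ is the first-layer pre-activation at $\theta_0$. All points with $u$ near $p_j$ lie in one region, with pattern $s_j$. For $\theta$ near $\theta_0$, the first-layer pre-activation is uniquely of the form $C(u+Bw)+c$ with $C$ invertible. Hence
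\[P^{s_j}(\theta,(u,w))=\gamma_j+\lambda_j\cdot(u+Bw).\]
The map $\phi(\theta)=((\gamma_j,\lambda_j)_{j\in[4]},B)\in\R^{16}$ is a submersion: the first layer controls $B$, and the $j$th neuron of the second layer controls $(\gamma_j,\lambda_j)$. At $\theta_0$ we have $B=0$, and the values $\lambda_j^0$ of the $\lambda_j$ are pairwise independent.

For $j=2,3,4$, take three affinely independent points $(u,0)$ with $u$ near $p_j$, and the point $(p_j,(\lambda_j^0)^\perp)$, where $\perp$ is rotation by a right angle. The differentials of these twelve evaluations span the forms $d\gamma_j$, $d\lambda_j$ and $\lambda_j^0\cdot dB\,(\lambda_j^0)^\perp$. They are independent, because $\lambda\mapsto\lambda\cdot B\lambda^\perp$ is an arbitrary binary quadratic form. Add $\max\{0,\FD(\theta_0)-16\}$ smooth points whose differentials are independent modulo those of $\phi$, and call the resulting batch $Z_1$.

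Let $l=|\lambda_1^0|$, $e_1=\lambda_1^0/l$ and $e_2=e_1^\perp$. For a small fixed $\kappa>0$, let $Z_2$ consist of the five points
\[(p_1+\kappa e_1,0),\qquad(p_1+\kappa e_2,\pm\kappa e_1/l),\qquad(p_1,\pm e_2).\]
The map $\phi$ together with the evaluations at the added points is a submersion. So, given $\mu_1,\mu_2,\tau,\nu\in\R$, there is a curve $\theta_t$ through $\theta_0$ along which
\begin{itemize}
\item $B=t\tau I$ and $\lambda_1=\lambda_1^0+t(\mu_1e_1+\mu_2e_2)$,
\item $\gamma_1+\lambda_1\cdot p_1$ changes by $t^2\nu$,
\item $(\gamma_j,\lambda_j)$ for $j\ge2$ and the outputs at the added points are constant.
\end{itemize}
Then $E_{Z_1}$ is constant along the curve, and the changes on $Z_2$ are
\[t\kappa\mu_1+O(t^2),\qquad t\kappa(\mu_2\pm\tau)+O(t^2),\qquad t^2(\nu\pm\tau\mu_2).\]
With the signs of $\mu_2\pm\tau$ prescribed, $4\tau\mu_2=(\mu_2+\tau)^2-(\mu_2-\tau)^2$ can still be any real number. Hence every labeling of $Z_2$ is realized for all small $t>0$. Lemma~\ref{l:nudge} applies, and $|Z_1\cup Z_2|\ge\FD(\theta_0)+1$.
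\end{proof}

\begin{remark}
On the seventeen explicit points, $E_Z$ factors through $\phi$ near $\theta_0$, so its polynomial Jacobian has generic rank at most $16$. The activation matrix of these points has rank $17$ by \cite[Lem.~5.3, Prop.~7.4]{GL}. This answers \cite[Question~7.5]{GL} in the negative.
\end{remark}

\section{Local structure at a regular parameter}\label{s:local}

In this section and the next, $\theta_0$ is regular, $S=S(\theta_0)$, and
\begin{equation}\label{e:k}
r=\FD(\theta_0),\qquad k=\min\Bigl\{n_0,\Bigl\lfloor\frac r{n_0+1}\Bigr\rfloor\Bigr\}.
\end{equation}
Since $k^2\le k(n_0+1)\le r$, we have $k\le\sqrt r$.

\subsection{A slice for the realization map}

The product structure of \cite[Thm.~1]{GL} concerns one smooth batch. We need a version that is valid at all inputs, including the non-smooth ones.

\begin{proposition}\label{p:slice}
There is an $r$-dimensional affine subspace $A\ni\theta_0$, obtained by fixing $D-r$ coordinates, such that $\theta_0$ has arbitrarily small neighborhoods $U$ with
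\[\{F_\theta:\theta\in U\}=\{F_\theta:\theta\in U\cap A\}.\]
\end{proposition}

\begin{proof}
By Lemma~\ref{l:rank}, the Jacobian of $\Phi_S$ at $\theta_0$ has a nonsingular $r\times r$ submatrix. Let $\phi$ consist of the components of $\Phi_S$ that index its rows, and write $\theta=(\theta',\theta'')$, where $\theta'$ indexes its columns. Put $A=\{\theta:\theta''=\theta_0''\}$. The map $\chi(\theta)=(\phi(\theta),\theta'')$ is a diffeomorphism from arbitrarily small neighborhoods $U$ of $\theta_0$ onto products of balls $B'\times B''$. We may assume that (R1)--(R4) hold on $U$.

The map $\Phi_S\circ\chi^{-1}$ has rank $r$ and has the coordinates of $B'$ among its components. So $\Phi_S$ is constant on each of the connected sets $U_a=\chi^{-1}(\{a\}\times B'')$.

Fix $x\in\R^{n_0}$. For $\theta\in U$, the point $x$ lies in the closure of a region of $\theta$, so (R3) gives
\[F_\theta(x)\in\{P^s(\theta,x):s\in S\}.\]
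This finite set does not vary with $\theta\in U_a$. By continuity and connectedness, $F_\theta(x)$ is constant on $U_a$. Since every $U_a$ meets $A$, the result follows.
\end{proof}

\subsection{Few neurons switch at any one input}

For a pattern $s$ and $I\subseteq\N$, let $\mathcal F^{s,I}(\theta,x)$ be the output when the neurons outside $I$ are frozen according to $s$ and those in $I$ keep the activation function $\sigma$.

\begin{proposition}\label{p:few}
For every $x_0\in\R^{n_0}$ there are a pattern $s$ and a set $I\subseteq\N$ with $|I|\le k$ such that $\mathcal F=\mathcal F^{s,I}$ near $(\theta_0,x_0)$.
\end{proposition}

\begin{proof}
Let $J=\{v:y_v(\theta_0,x_0)=0\}$, and let $s$ be the pattern compatible with $(\theta_0,x_0)$ that equals $1$ on $J$.

Suppose first that $s=-1$ on the whole of some hidden layer. For $v$ in a later hidden layer, $y_v^s(\theta_0,\cdot)$ is constant, hence nonzero by (R1). So near $(\theta_0,x_0)$ that layer outputs zero and all later neurons keep their signs. Thus $\mathcal F=P^s$ there, and we take $I=\emptyset$.

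Otherwise take $I=J$. The neurons outside $J$ keep their signs near $(\theta_0,x_0)$, so $\mathcal F=\mathcal F^{s,J}$ there. By (R1), $|J|\le n_0$. It remains to show that $|J|(n_0+1)\le r$.

Every pattern $s'$ compatible with $(\theta_0,x_0)$ belongs to $S$. Indeed, the functions $y_v^{s'}(\theta_0,\cdot)$, $v\in J$, vanish at $x_0$ and have independent gradients, so a small move of $x_0$ makes all the inequalities in \eqref{e:compatible} strict. In particular $s\in S$, and $s^v\in S$ for $v\in J$. The map
\[Q:\Omega\to\Aff^J,\qquad Q_v(\theta)=P^s(\theta,\cdot)-P^{s^v}(\theta,\cdot),\]
is therefore the composition of $\Phi_S$ with a linear map. Its rank at $\theta_0$ is at most $r$.

We claim that $Q$ is a submersion at $\theta_0$. Every hidden layer contains a neuron on which $s=1$, so each $\Gamma_v^s$ is a nonzero polynomial. By \eqref{e:flip}, (R1) and (R2), the gradients $g_v\in\R^{n_0}$ of the affine functions $Q_v(\theta_0)$, $v\in J$, are independent. Given an affine map $X:\R^{n_0}\to\R^{n_0}$, let $\theta_t$ be obtained from $\theta_0$ by precomposing the first layer with $x\mapsto x+tX(x)$. Then
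\[Q_v(\theta_t)=Q_v(\theta_0)+t\,g_v\cdot X.\]
Since the $g_v$ are independent, every element of $\Aff^J$ has the form $(g_v\cdot X)_{v\in J}$. This proves the claim, and so $|J|(n_0+1)\le r$.
\end{proof}

\section{Upper bounds on the local pseudodimension}\label{s:upper}

We use the following form of Warren's theorem.

\begin{lemma}[{\cite[Thm.~8.3]{AB}, \cite[Lem.~1]{BMM}}]\label{l:warren}
Let $f_1,\dots,f_M$ be real polynomials of degree at most $\delta$ in $r\le M$ variables, where $\delta\ge1$. Then there are at most $2(2\mathrm eM\delta/r)^r$ sets of the form $\{i:f_i(a)>0\}$ with $a\in\R^r$.
\end{lemma}

\begin{theorem}\label{t:upper}
Let $\theta_0$ be regular, and let $r$ and $k$ be as in \eqref{e:k}. For every compact $K\subset\R^{n_0}$, there is a neighborhood $U$ of $\theta_0$ such that $\Pdim\{F_\theta|_K:\theta\in U\}$ is at most
\[r\cdot\min\Bigl\{2k+2\log\min\{d,r\}+9,\ \ 2d\log\bigl(11(k+1)d^2\bigr)\Bigr\}.\]
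The same bound holds for $\PPD(\theta_0)$.
\end{theorem}

\begin{proof}
By Proposition~\ref{p:few} and compactness, $\theta_0$ has a neighborhood $U_0$ with the following property. For each $z\in K$ there is a pair $(s,I)$ with $|I|\le k$ and $\mathcal F(\cdot,z)=\mathcal F^{s,I}(\cdot,z)$ on $U_0$. Take $A$ and $U\subseteq U_0$ from Proposition~\ref{p:slice}.

Suppose that $z_1,\dots,z_m\in K$ and $t_1,\dots,t_m$ witness pseudodimension at least $m$, and let $(s_i,I_i)$ be the pair for $z_i$. Then the set
\[T(\theta)=\{i:\mathcal F^{s_i,I_i}(\theta,z_i)>t_i\}\]
takes all $2^m$ values as $\theta$ ranges over $A\cong\R^r$. The polynomials $y_v^s$ and $P^s$ have degree at most $1$ in each coordinate, so on $A$ they have degree at most $\delta=\min\{d,r\}$. Put $\rho=m/r$. We count the values of $T$ in two ways, adding zero polynomials where needed. We may assume $\rho\ge4$, since both claimed bounds on $\rho$ exceed $4$.

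\emph{First count.} List $I_i$ in order of layers, and let $s$ range over the patterns that agree with $s_i$ outside $I_i$. For the $j$th neuron $v$ of $I_i$ there are at most $2^{j-1}$ polynomials $y_v^s(\cdot,z_i)$. There are at most $2^k$ polynomials $P^s(\cdot,z_i)-t_i$. Knowing which of these are positive at $\theta$ determines in turn the states of the neurons in $I_i$, and then whether $i\in T(\theta)$. Lemma~\ref{l:warren} with $M=2^{k+1}m$ gives
\[2^m\le2\bigl(2\mathrm e\,2^{k+1}\delta\rho\bigr)^r,\qquad\text{so}\qquad2^\rho\le8\mathrm e\,2^k\delta\rho.\]
Since $\rho\le2^{\rho/2}$ for $\rho\ge4$, we obtain $\rho\le2\log(8\mathrm e\,2^k\delta)\le2k+2\log\delta+9$.

\emph{Second count.} Fix the states, at every $z_i$, of the unfrozen neurons before layer $\ell$. On the corresponding subset of $A$, the pre-activations of the unfrozen neurons of layer $\ell$ are given by at most $mk$ fixed polynomials. For $\ell=d$, the outputs are given by $m$ fixed polynomials. Applying Lemma~\ref{l:warren} with $M=m(k+1)$ once per layer gives
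\[2^m\le\Bigl(2\bigl(2\mathrm e(k+1)d\rho\bigr)^r\Bigr)^d.\]
With $\tau=\rho/d$, this implies $2^\tau\le11(k+1)d^2\tau$. If $\tau\ge4$, then as before $\tau\le2\log(11(k+1)d^2)$. If $\tau<4$, this inequality is trivial.

For the last assertion, let $K$ be a persistently pseudoshattered batch, and use the thresholds $F_{\theta_0}(z)$.
\end{proof}

\begin{remark}
For inputs in $K$, the usual uniform convergence theorems \cite{AB} apply to the class $\{F_\theta:\theta\in U\}$ with the bound above. The neighborhood $U$ depends on $\theta_0$ and $K$, and we do not estimate its size.
\end{remark}

\section{Lower bounds from batches on the bent hyperplanes}\label{s:lower}

\subsection{Shallow networks}

Unions of $g$ half-spaces in $\R^n$, $n\ge4$, have VC dimension of order $ng\log g$ \cite{CKM}. This was applied to the full class of shallow ReLU networks in \cite{DHP}. We need only the following elementary version. Its device of grouping inputs by their label words is classical; cf.\ \cite{Maass}.

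\begin{lemma}\label{l:words}
For integers $p,q\ge1$ there is a set $X\subset\R^{2q+p}$ of $pq2^p$ points such that every function $f:X\to\{0,1\}$ is the restriction of a sum $\sum_{i=1}^{2^{p+1}}\sigma(\ell_i)$ with each $\ell_i$ affine.
\end{lemma}

\begin{proof}
Let $X$ consist of the points $x_{aj}=(a,a^2,\dots,a^{2q},e_j)$, where $a\in[q2^p]$ and $e_1,\dots,e_p$ is the standard basis of $\R^p$. The \emph{word} of $a$ is $(f(x_{aj}))_{j\in[p]}$. Partition $[q2^p]$ into blocks of size at most $q$ on which the word is constant. At most $2^p$ full blocks and one short block per word are needed, so $2^{p+1}$ blocks suffice. For a block $B$ with word $w$, there is an affine function with
\[\ell_B(x_{aj})=w_j-\prod_{a'\in B}(a-a')^2.\]
Then $\sigma(\ell_B(x_{aj}))$ equals $w_j$ if $a\in B$, and $0$ otherwise. Sum over the blocks, adding zero functions if necessary.
\end{proof}

\begin{theorem}\label{t:shallow}
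There are absolute constants $c,C>0$ such that, for almost every parameter $\theta_0$ of the architecture $(n_0,n_1\,|\,1)$,
\[c\log(1+k)\le\frac{\PPD(\theta_0)}{\FD(\theta_0)}\le C\log(1+k),\qquad k=\min\{n_0,n_1\}.\]
\end{theorem}

\begin{proof}
Assume that $\theta_0$ is regular, that its output weights $W_i^2$ are nonzero, and that the hyperplanes $H_i=\{y_i(\theta_0,\cdot)=0\}$ are in general position. The map $\Phi_S$ is the submersion $\theta\mapsto(b^2,(W_i^2y_i)_i)\in\R\times\Aff^{n_1}$ followed by a linear map. That linear map is injective, because the affine functions on two regions adjacent along $H_i$ differ by the $i$th component. So $\FD(\theta_0)=n_1(n_0+1)+1$, and $k$ agrees with \eqref{e:k}. The upper bound now follows from Theorem~\ref{t:upper}. For $k<16$ the lower bound follows from \eqref{e:lower}.

Let $k\ge16$, and put $p=\lfloor\log k\rfloor-3$, $g=2^{p+1}$ and $q=\lfloor n_0/4\rfloor$. Then $4\le g\le k/4$, $q\ge n_0/5$ and $2q+p\le n_0-g$. At least half of the output weights have the same sign. Negating the output if necessary, we take it to be positive. From these neurons form
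\[G=\Bigl\lfloor\frac{n_1}{2(g+1)}\Bigr\rfloor\ge\frac{n_1}{4(g+1)}\ge\frac{n_1}{5g}\]
disjoint groups. The $a$th group consists of a set $I_a$ of $g$ neurons and one further neuron $h_a$, which will cancel interference between the groups.

\emph{The batch.} The flat $L_a=\bigcap_{i\in I_a}H_i$ has dimension $n_0-g$. By general position, some point of $L_a\cap H_{h_a}$ lies on no other hyperplane. A small ball in $L_a$ about this point misses the other hyperplanes and is cut by $H_{h_a}$ into two open halves. Let $O_a$ be one of them. The sets $O_a$ are disjoint.

Let $M_{aa'}=1$ if $h_{a'}$ is active on $O_a$, and $M_{aa'}=0$ otherwise. The choice of halves sets the diagonal of $M$ arbitrarily in $\{0,1\}^G$ and does not affect the other entries. As a function of the diagonal, $\det M$ is a nonzero multi-affine polynomial, so it does not vanish on all of $\{0,1\}^G$. Choose the halves so that $M$ is invertible. Let $Z_a\subset O_a$ be an affine copy of the set $X$ of Lemma~\ref{l:words}, and let $Z=\bigcup_aZ_a$.

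\emph{The perturbation.} Let $f:Z\to\{0,1\}$. Choose $\ell_i\in\Aff$, $i\in I_a$, with $\sum_{i\in I_a}\sigma(\ell_i)=f$ on $Z_a$. Let $R_a$ be the sum of the $\ell_i$ over those $i\in\bigcup_{a'\ne a}I_{a'}$ that are active on $O_a$. Since $M$ is invertible, there are $\ell_{h_1},\dots,\ell_{h_G}\in\Aff$ with
\[R_a+\sum_{a'}M_{aa'}\ell_{h_{a'}}=-\tfrac12\qquad\text{for all }a.\]
Add $t\ell_i/W_i^2$ to the pre-activation of each neuron $i$ that belongs to a group. The neurons that vanish on $Z_a$ are exactly those of $I_a$. So for all small $t>0$, the output on $Z_a$ changes by
\[t\Bigl(\sum_{i\in I_a}\sigma(\ell_i)+R_a+\sum_{a'}M_{aa'}\ell_{h_{a'}}\Bigr)=t\bigl(f-\tfrac12\bigr).\]
Thus $Z$ is persistently pseudoshattered, and $|Z|=Gpqg/2\ge n_0n_1p/50$.
\end{proof}

\subsection{Deep networks}

The next construction extracts several bits per layer, as in \cite{BHLM}, using iterates of the tent map, as in \cite{Telgarsky}. There are three additional requirements. The labeling must be encoded in an arbitrarily small perturbation, the construction must work on an open set of base parameters, and the functional dimension must not grow with the depth.

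\begin{proposition}\label{p:deep}
Let $n,L,p,d$ be positive integers and put $M=\lfloor n/5\rfloor$. Suppose that $L2^{p+1}\le M$ and $d\ge L+2$. Then the architecture $(n,2n,\dots,2n\,|\,1)$ of depth $d$ has a nonempty open set of regular parameters on which
\[\FD(\theta)\le(3n+1)^2\qquad\text{and}\qquad\PPD(\theta)\ge M^2Lp.\]
\end{proposition}

\begin{proof}
\emph{Step 1: a homogeneous circuit.} Let $T(a)=1-|2a-1|$ on $[0,1]$. Its $q$th iterate vanishes at $0$ and is affine between consecutive multiples of $2^{-q}$. So there are constants $\gamma_{qi}$ with
\[T^q(a)=\sum_{0\le i<2^q}\gamma_{qi}\,\sigma(a-i2^{-q})\qquad(0\le a\le1,\ q\ge0).\]
Let $V$ consist of $M$ neurons $\mu\in[M]$ at stage $0$ and, at each stage $\lambda\in[L]$, the neurons $(\lambda,q,i)$ with $0\le q\le p$ and $0\le i<2^q$. Then $|V|\le2M$. For a vector of offsets $\eta\in\R^V$, define
\begin{equation}\label{e:circuit}
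a_0=\sum_\mu\sigma(\eta_\mu),\qquad a_\lambda=\sum_{q,i}\gamma_{qi}\,\sigma(a_{\lambda-1}+\eta_{\lambda,q,i}),\qquad G(\eta)=a_L.
\end{equation}
Note that $G(t\eta)=tG(\eta)$ for $t\ge0$.

Since $n-|V|\ge2M+Lp$, the space $\R^{n-|V|}$ contains the set $\Xi$ of the $M^2Lp$ points
\[\xi_{\alpha\beta j}=(e_\alpha,e_\beta,e_j,0),\qquad\alpha,\beta\in[M],\quad j\in[Lp],\]
where $e_\alpha,e_\beta\in\R^M$ and $e_j\in\R^{Lp}$ are standard basis vectors. We claim that for every $\varepsilon:\Xi\to\{\pm1\}$ there is an affine map $\ell:\R^{n-|V|}\to\R^V$ with
\begin{equation}\label{e:extract}
\sgn\bigl(G(\ell(\xi))-\tfrac12\bigr)=\varepsilon(\xi)\qquad\text{for all }\xi\in\Xi.
\end{equation}

The map $T$ sends each of $(0,\frac12)$ and $(\frac12,1)$ onto $(0,1)$. By backward induction on $j$, there are numbers $c_{\alpha\beta}\in(0,1)$ with $\sgn(T^j(c_{\alpha\beta})-\frac12)=\varepsilon(\xi_{\alpha\beta j})$ for all $j\in[Lp]$. Write each $j$ as $q_1(j)+\dots+q_L(j)$ with $0\le q_\lambda(j)\le p$. There is an affine map $\ell$ whose components at $\xi_{\alpha\beta j}$ are
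\[\ell_\mu=c_{\alpha\mu}+\mathbf 1_{\beta=\mu}-1,\qquad
\ell_{\lambda,q,i}=\begin{cases}-i2^{-q}&\text{if }q=q_\lambda(j),\\-1&\text{otherwise,}\end{cases}\]
because each is a sum of functions of the single indices $\alpha$, $\beta$, $j$. With these offsets, $a_0=c_{\alpha\beta}$ and $a_\lambda=T^{q_\lambda(j)}(a_{\lambda-1})\in[0,1]$. Hence $a_L=T^j(c_{\alpha\beta})$, which proves \eqref{e:extract}.

\emph{Step 2: a model parameter $\theta^*$.} Write inputs as $x=(\xi,\eta)\in\R^{n-|V|}\times\R^V$. Place the stages of $V$ in the last $L+1$ hidden layers, and call all other hidden neurons \emph{auxiliary}. In each hidden layer, $n$ auxiliary neurons carry the input. In the first layer these have pre-activations $x_i+1$, and in later layers each copies its predecessor with weight $1$ and bias $0$. The remaining auxiliary neurons have incoming weights $0$ and bias $1$.

Where all $x_i>-1$, every layer therefore has access to all affine functions of $x$. Wire the neurons of $V$ and the output as in \eqref{e:circuit}, reading the offsets $\eta$ from the input. This defines $\theta^*$. At each point $(\xi,0)$ with $\xi\in\Xi$, the auxiliary pre-activations are positive and those of $V$ vanish.

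Given $\varepsilon$, take $\ell$ as in \eqref{e:extract}. Let $\omega_\varepsilon\in\R^D$ be the direction that adds $\ell_v(\xi)$ to the pre-activation of each $v\in V$, through its bias and its weights from the carried input, and adds $-\frac12$ to the output bias. For $t\ge0$ and $\xi\in\Xi$,
\begin{equation}\label{e:ray}
F_{\theta^*+t\omega_\varepsilon}(\xi,0)-F_{\theta^*}(\xi,0)=t\bigl(G(\ell(\xi))-\tfrac12\bigr).
\end{equation}

\emph{Step 3: nearby parameters.} Let $s$ be the pattern that is $-1$ on $V$ and $1$ elsewhere. Then $y_v^s(\theta^*,(\xi,\eta))=\eta_v$ for $v\in V$. So for $\theta$ near $\theta^*$ and $\xi\in\Xi$, the affine system
\[y_v^s(\theta,(\xi,\eta))=0,\qquad v\in V,\]
has a unique solution $\eta$, which depends continuously on $\theta$. Put $z_\xi(\theta)=(\xi,\eta)$. These points are distinct. By \eqref{e:compatible}, for $\theta$ near $\theta^*$ the auxiliary pre-activations are positive at $z_\xi(\theta)$, and those of $V$ vanish there.

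Let a dot denote the one-sided derivative in the parameter direction $\omega_\varepsilon$, with the input held fixed. Write $h_u$ for the output of a neuron or input node $u$. At $(\theta,z_\xi(\theta))$ we have
\[\dot y_v=\dot b_v+\sum_u\bigl(\dot W_{vu}h_u+W_{vu}\dot h_u\bigr),\qquad
\dot h_v=\begin{cases}\sigma(\dot y_v)&\text{if }v\in V,\\ \dot y_v&\text{if $v$ is auxiliary,}\end{cases}\]
with $\dot h_u=0$ at the input nodes. The first formula also holds at the output. By induction on layers, the one-sided derivative of the output at $(\theta,z_\xi(\theta))$ is continuous in $\theta$.

By \eqref{e:extract} and \eqref{e:ray}, this derivative has sign $\varepsilon(\xi)$ at $\theta^*$. There are finitely many pairs $(\varepsilon,\xi)$, so all these signs persist on an open neighborhood $U$ of $\theta^*$. For each $\theta\in U$, the parameter $\theta+t\omega_\varepsilon$ then realizes $\varepsilon$ on $\{z_\xi(\theta)\}$, relative to $\theta$, for all small $t>0$. Hence $\PPD\ge M^2Lp$ on $U$.

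\emph{Step 4: the functional dimension.} Let $O$ be the set of regular $\theta\in U$ at which every auxiliary neuron after the first layer has positive incoming weights and positive bias. These coordinates are nonnegative at $\theta^*$, and regular parameters are open and dense. So $O$ is open and nonempty.

Let $\theta\in O$. The neurons just named receive nonnegative inputs, so they are active everywhere, and every pattern in $S(\theta)$ equals $1$ on them. Eliminate them by substitution. At most $2n+|V|\le3n$ hidden neurons remain. The pre-activation of each of these, and the output, is an affine function either of $x$ or of the outputs of remaining neurons in earlier layers. There are at most $(3n+1)^2$ coefficients in all. They are polynomials in the parameters and do not depend on the pattern. Thus $\Phi_{S(\theta)}$ is a composition of polynomial maps through $\R^{(3n+1)^2}$, and Lemma~\ref{l:rank} finishes the proof.
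\end{proof}

\section{Sharp bounds on the persistent pseudodimension}\label{s:main}

\begin{theorem}\label{t:main}
For every ReLU architecture with output dimension $1$ and every regular parameter $\theta$, and hence outside a proper algebraic subset of $\Omega$,
\[\FD(\theta)\le\PPD(\theta)\le11\,\FD(\theta)^{3/2}.\]
For every $n\ge20$, the architecture $(n,2n,\dots,2n\,|\,1)$ of depth $n$ has a nonempty open set of parameters on which $\FD(\theta)\asymp n^2$ and
\[\PPD(\theta)\ge10^{-5}\,\FD(\theta)^{3/2}.\]
\end{theorem}

\begin{proof}
The first inequality is \eqref{e:lower}. For the second, apply Theorem~\ref{t:upper} with $k\le\sqrt r$ and the inequality $2\log r+9\le9\sqrt r$, valid for $r\ge1$. The exceptional set is described by Lemma~\ref{l:regular}.

For $n\ge20$, the number $M=\lfloor n/5\rfloor$ satisfies $M\ge4$, $n\le6M$ and $3n+1\le19M$. Apply Proposition~\ref{p:deep} with $p=1$ and $L=\lfloor M/4\rfloor\ge M/8$. On the resulting open set,
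\[\FD(\theta)\le(19M)^2,\qquad\PPD(\theta)\ge M^3/8.\]
Since $8\cdot19^3<10^5$, the last inequality of the theorem follows. Finally, $11\,\FD(\theta)^{3/2}\ge M^3/8$ shows that $\FD(\theta)\asymp n^2$.
\end{proof}

The same results locate the gap in terms of the architecture. Let $\Lambda(n,d)$ be the supremum of $\PPD(\theta)/\FD(\theta)$ over the regular parameters of all architectures with input dimension $n$ and depth $d$, with no restriction on the widths.

\begin{theorem}\label{t:ratio}
There are absolute constants $c,C>0$ such that for all $n\ge1$ and $d\ge2$,
\[c\,d\log(1+n/d)\le\Lambda(n,d)\le C\min\{n+\log d,\ d\log(n+1)\}.\]
The lower bound holds on a nonempty open set of parameters of the architecture $(n,2n,\dots,2n\,|\,1)$.
\end{theorem}

\begin{proof}
Since $k\le n$, the first bound of Theorem~\ref{t:upper} gives $\Lambda=O(n+\log d)$, which is $O(d)$ when $d>n$. When $d\le n$, the second gives $\Lambda=O(d\log(n+1))$.

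For the lower bound, note that $d\log(1+n/d)\le2n$. So the case $n<20$ follows from \eqref{e:lower}. The case $d=2$ follows from Theorem~\ref{t:shallow}. Otherwise apply Proposition~\ref{p:deep} with
\[L=\min\{d-2,\lfloor M/4\rfloor\},\qquad p=\lfloor\log(M/L)\rfloor-1\ge1.\]
It gives a ratio of at least $Lp/19^2$. If $L=\lfloor M/4\rfloor$, then $Lp\ge n/48$, which suffices. If $L=d-2$, then $L\ge d/3$. Since $M/L\ge4$, we also have $p\ge\frac13\log(M/L)$ and $1+n/d\le1+6M/L\le(M/L)^3$. Hence $Lp\ge\frac1{27}\,d\log(1+n/d)$.
\end{proof}

The two sides of Theorem~\ref{t:ratio} agree up to constants when $d\le n^{0.99}$ and when $n\le d\le2^n$. Between these ranges they differ by at most a logarithmic factor, much as the global bounds of \cite{BHLM} do. We have also not decided whether the term $\log d$ is needed for extremely deep networks.

\begin{question}
For fixed input dimension $n$, is $\Lambda(n,d)$ bounded as $d\to\infty$?
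\end{question}

\end{document}
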